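# Lower and Upper Bounds on the Worst-Case Interpolation Capacity of Tensor Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC-dimension of a tensor network (TN) model is the size of the most favorable sample on which the model fits all labels. We ask about the least favorable sample: what is the largest $n$ such that the model fits arbitrary targets on *every* set of $n$ linearly independent inputs? We answer this for all connected TN structures, with arbitrary dimensions. Call a *minor* of a TN the result of shrinking its legs and merging its cores. Up to a power $1+\varepsilon$ and polylogarithmic factors in the bond dimensions, the answer is the number of entries of the smallest minor that has fewer parameters than entries. The parameter-counting bound of Khavari and Rabusseau, applied to all minors, therefore has a converse. We deduce the exact exponent of the capacity for tensor rings, PEPS and networks on expanders. For tensor trains and other trees of rank $r$, the capacity is $\Theta(r^2)$, however many parameters the model has.

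## 1 Introduction

Tensor networks (TNs) store a high-order tensor as a graph of small cores. They originate in many-body physics, and in machine learning they parameterize linear models on exponentially large feature spaces [16]. Khavari and Rabusseau [11] bounded the VC-dimension and pseudo-dimension of a TN model with $p$ cores and $N$ parameters by $2N\log(12p)$. For several formats they showed that this is nearly tight, by shattering carefully chosen sets of entries.

A learner does not choose its inputs. An unconstrained linear model fits any targets on any linearly independent inputs, and the VC-dimension does not say how much of this property survives compression. For example, a tensor train of rank $r$ can have arbitrarily many parameters, but it cannot reproduce an $(r+1)\times(r+1)$ identity matrix placed across one bond. This suggests the following question.

> What is the largest $n$ such that a given TN model fits arbitrary targets on every set of $n$ linearly independent inputs?

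There is a simple family of obstructions. Restrict the tensor to a box of entries and contract groups of cores into single cores. If the resulting network has fewer parameters than the box has entries, then the box cannot be fitted. We prove that these are essentially the only obstructions, although the inputs may be arbitrary tensors and the graph may have cycles, hidden cores and unbounded degrees.

The proof has two stages. The first reduces arbitrary inputs to entries whose indices have few nonzero coordinates. The second builds a hash table inside the network. The parameter counts of the minors turn out to be the cut conditions under which hash values can be routed to the cells of this table.

**Related work.** The closest work is [11]. Covering-number bounds for tree networks appear in [13]. Shattering all sets of a given size is called universal VC-dimension in [10], and memorization under general-position or separation assumptions is well studied for neural networks [4, 15, 17]. We know of no earlier treatment for general TNs, where the immediate bound is that bond dimension $n$ fits any $n$ entries. For matrices of rank $r$, the degree bound on circuits in [12] implies that an algebraically dependent set has at least $(r+1)^2$ entries. Finite completability of tensor trains is studied in [2]. The dimension of TN varieties is bounded from above in [5] and computed there when the legs are large, while general lower bounds are described as a challenge. Flows and cuts have been used to study the rank of the linear map defined by a TN [8] and the compression of TN states [3]. Our first stage is a form of the rank concentration of [1, 9], proved here by the classical shifting argument. Our second stage borrows random binning from Slepian and Wolf [14] and the dyadic use of Hausdorff content from Frostman's lemma.

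**Summary of contributions.** We introduce the worst-case interpolation capacity of a TN (Section 2) and the minors of a TN structure (Section 3). We prove a lower bound on the capacity in terms of minors for every connected structure (Theorem 4), and a quadratic lower bound with no logarithmic loss (Theorem 5). We evaluate these bounds for common formats (Section 4.2) and prove matching upper bounds (Section 5). Table 1 collects the results.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$, and $[u,v]$ for an interval of integers. Logarithms are in base 2 unless a base is shown.

### 2.1 Tensors and Tensor Networks

A *TN structure* $G$ is a connected graph $(V,E)$ with $p\ge2$ vertices, a bond dimension $r_e\ge1$ on each edge, and a leg dimension $d_v\ge1$ at each vertex. A vertex *has a leg* if $d_v\ge2$. Entries are indexed by $\mathcal I=\prod_v\{0,\dots,d_v-1\}$, and their number is $D_G=\prod_v d_v$.

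A core at $v$ has one index of size $d_v$ and one index of size $r_e$ for each edge $e\ni v$. Contracting the cores along all edges gives a tensor in $\mathbb R^{\mathcal I}$. The set of tensors obtained in this way is $\mathcal T(G)$, and the number of parameters is $N_G=\sum_v d_v\prod_{e\ni v}r_e$.

We use three standard facts. The set $\mathcal T(G)$ is invariant under $\prod_v GL(d_v)$. It grows with the bond dimensions. A sum of $k$ of its elements can be represented, using block-diagonal cores, after multiplying all bond dimensions by $k$.

### 2.2 Complexity Measures

A tensor $\mathcal W\in\mathcal T(G)$ defines a regression function $\mathcal X\mapsto\langle\mathcal W,\mathcal X\rangle$, a classifier given by its sign, and a completion function $x\mapsto\mathcal W_x$. A set $\Omega\subseteq\mathcal I$ is *pseudo-shattered* if there are thresholds $(\tau_x)_{x\in\Omega}$ such that $(\mathcal W_x-\tau_x)_{x\in\Omega}$ takes every sign pattern as $\mathcal W$ ranges over $\mathcal T(G)$.

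**Theorem 1** ([11, Theorem 2]). *A pseudo-shattered set of entries has at most $2N_G\log(12p)$ elements.*

**Definition 2.** The *interpolation capacity* $\mu(G)$ is the largest $n\le D_G$ such that, for all linearly independent $\mathcal X_1,\dots,\mathcal X_n\in\mathbb R^{\mathcal I}$, the map
$$\mathcal T(G)\to\mathbb R^n,\qquad \mathcal W\mapsto(\langle\mathcal W,\mathcal X_i\rangle)_{i\in[n]}$$
is onto. We write $\bar\mu(G)$ for the largest $n\le D_G$ such that every set of $n$ entries is pseudo-shattered.

Both properties pass to smaller $n$, and $\mu(G)\le\bar\mu(G)$. The analogous capacities for classification and for exact completion lie between these two numbers. We bound $\mu$ from below and $\bar\mu$ from above, so our results cover regression, classification and completion together.

## 3 Minors of Tensor Networks

### 3.1 Definition

A *box* is a vector of integers $m=(m_v)_{v\in V}$ with $1\le m_v\le d_v$. It stands for the entries $x$ with $x_v<m_v$ for all $v$. For $B\subseteq V$, let $\partial B$ be the set of edges with exactly one end in $B$, and put
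$$m(B)=\prod_{v\in B}m_v,\qquad \operatorname{cut}(B)=\prod_{e\in\partial B}r_e,\qquad f_m(B)=m(B)\operatorname{cut}(B).$$
If we restrict the legs to the box and contract all cores in $B$, the resulting core has $f_m(B)$ entries.

**Definition 3.** A *minor* of $G$ is a box $m$ together with a partition $\mathcal P$ of $V$. It has
$$D=m(V)\ \text{ entries}\qquad\text{and}\qquad N=\sum_{B\in\mathcal P}f_m(B)\ \text{ parameters}.$$
It is *deficient* if $N<D$. We let $\beta(G)$ be the least number of entries of a deficient minor, and set $\beta(G)=D_G$ if there is none.

The parts need not be connected. A deficient minor has at least two parts, and each part satisfies
$$\operatorname{cut}(B)<m(V\setminus B).\tag{1}$$

### 3.2 Examples

**The whole network.** The full box with the partition into singletons is $G$ itself.

**Low-rank matrices.** A partition into $B$ and $V\setminus B$ gives an $m(B)\times m(V\setminus B)$ matrix of rank at most $\operatorname{cut}(B)$.

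**A patch and its environment.** Keep the cores in a set $S$, fix all other legs, and merge all other cores. However large the environment is, it then contributes only $\operatorname{cut}(S)$ parameters.

## 4 Interpolation Capacity of Tensor Network Models

### 4.1 Lower Bounds for Arbitrary Structures

Our main result says that a network without small deficient minors fits every sample, once its bonds are slightly enlarged.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $G$ be a TN structure, let $0<\varepsilon\le1$ and $n\ge2$, and suppose that $\beta(G)\ge2n^{1+\varepsilon}$. Let $G^+$ have the same graph and legs as $G$, and bond dimensions*
$$r_e^+\ \ge\ r_e^{1+\varepsilon}\,(\log 2np)^{C/\varepsilon}.$$
*Then $\mu(G^+)\ge n$.*

The proof is in Appendix A.3 and gives $C=1000$. We cut each index into fragments, placing the cuts according to where the index carries information relative to the sample. This placement defines a box. The network hashes each fragment to a short packet. Some packets select a vertex, and the remaining ones select a free parameter of its core. The absence of deficient minors provides enough vertices to which the packets can be routed. For at least half of the sample, the selected parameter affects no other sample point.

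The next bound ignores the graph and has no logarithmic loss. It is proved in Appendix A.2.

**Theorem 5.** *If all bond dimensions of $G$ are at least $r$, then $\mu(G)\ge\min\{\lfloor r/3\rfloor^2,\,D_G\}$.*

### 4.2 Special cases

Here all bonds have dimension $r$, all vertices have legs of dimension $d$, and $r\to\infty$. In the *high-order regime*, $d\ge2$ is fixed, $p/\log r\to\infty$, and $\log p=r^{o(1)}$. An *expander* is a $\Delta$-regular graph with $|\partial S|\ge\max\{\Delta,\eta|S|\}$ whenever $1\le|S|\le p/2$, where $\Delta$ and $\eta>0$ are fixed.

**Corollary 6.**

1. *For a tensor ring of fixed order $p\ge3$ with $d\ge r^2$, we have $\mu\ge r^{2p/(p-1)-o(1)}$.*
2. *For PEPS on the $L\times L$ grid with open boundary, in the high-order regime, $\mu\ge\min\{pr^4,\ r^{4\log_dr}\}^{1-o(1)}$, where $p=L^2$.*
3. *For an expander in the high-order regime, $\mu\ge(pr^\Delta)^{1-o(1)}$.*

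The proof is in Appendix A.4. Section 5 shows that these exponents are exact.

**Tensor trains and other trees.** Theorem 5 is tight up to a constant. By comparison, the VC-dimension of a tensor train is at least $p(r^2d-1)/3$ when $r=d$ and $3$ divides $p$, and that of the Tucker format is at least $r^p$ when $r\le d$ [11]. None of this additional capacity is available on every sample.

**Tensor rings.** Every cut of a ring has dimension at least $r^2$, so minors with two parts only give obstructions of size at least $r^4$. The true exponent is $2p/(p-1)\le3$. Minors with more than two parts are therefore needed in the criterion.

**PEPS and expanders.** When $p$ is at most polynomial in $r$, a PEPS fits every sample of size $N_G^{1-o(1)}$. Its capacity then saturates at a quasi-polynomial value, set by a patch in a corner of the grid. On expanders there is no such saturation within the regime.

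## 5 Upper Bounds

**Table 1.** Capacity of common structures with bond dimension $r$. Each value holds for both $\mu$ and $\bar\mu$.

| Structure | Condition | Capacity |
|---|---|---|
| Any tree (tensor train, Tucker, hierarchical Tucker) | some edge has total leg dimension $\ge19r$ on each side | $\Theta(r^2)$ |
| Tensor ring | high-order regime | $r^{2+o(1)}$ |
| Tensor ring | fixed $p\ge3$, $d\ge r^2$ | $r^{2p/(p-1)+o(1)}$ |
| PEPS | high-order regime | $\min\{pr^4,\ r^{4\log_dr}\}^{1+o(1)}$ |
| Expander | high-order regime | $(pr^\Delta)^{1+o(1)}$ |

**Theorem 7.** *If $G'$ has the same graph and legs as $G$, and bond dimensions at least $2r_e\log(12p)$, then $\bar\mu(G)\le\beta(G')$. Moreover, $\bar\mu$ satisfies the upper bounds in Table 1.*

The proof is in Appendix A.5. With $G^+$ as in Theorem 4, we obtain the two-sided criterion
$$\mu(G)\ge n\ \Longrightarrow\ \beta(G^+)\ge n,\qquad\qquad \beta(G)\ge2n^{1+\varepsilon}\ \Longrightarrow\ \mu(G^+)\ge n.$$

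## 6 Conclusion

The number of examples that a TN model can always fit is governed by its smallest deficient minor. This reduces a question about arbitrary inputs to parameter counting on a graph, and it separates formats with comparable numbers of parameters.

Theorem 4 is asymptotic in character, since its polylogarithmic factor is large. It would be interesting to remove the powers $1+\varepsilon$ and to treat hyperedges, as in the CP format. Our results also leave open how well conditioned the interpolants can be, and whether gradient methods find them.

## A Proofs

### A.1 Reduction to Sparse Sets of Entries

Call $\Omega\subseteq\mathcal I$ *$n$-sparse* if $|\Omega|\le n$ and every $x\in\Omega$ has at most $\log n$ nonzero coordinates. Say that $G$ *fits $\Omega$ linearly* if $\mathcal T(G)$ contains a linear space whose restriction to the entries in $\Omega$ is all of $\mathbb R^\Omega$.

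**Lemma 8.** *If $n\le D_G$ and $G$ fits every $n$-sparse set linearly, then $\mu(G)\ge n$.*

*Proof.* Let $\mathcal S$ be the span of $n$ linearly independent inputs. Let $Z$ be the closure of its orbit under $\prod_vGL(d_v)$ in the Grassmannian of $n$-dimensional subspaces. The set $Z$ is closed and invariant. Write $E_\Omega$ for the span of the coordinate tensors $\mathbf e_x$, $x\in\Omega$.

Choose an injective weight $\omega(x)=\sum_v\omega_vx_v$ on $\mathcal I$. By Gaussian elimination, $\mathcal S$ has a basis whose nonzero entries of lowest weight occupy distinct positions. Apply the group element $\mathbf e_x\mapsto s^{\omega(x)}\mathbf e_x$ and let $s\to0^+$. This shows that $Z$ contains some $E_\Omega$. Choose such an $\Omega$ with the least total number of nonzero coordinates.

Fix a vertex $v$ and a value $c\ne0$. For $x$ with $x_v=c$, let $x'$ be $x$ with this coordinate set to $0$. On leg $v$, apply the map that sends $\mathbf e_c$ to $\mathbf e_c+s\mathbf e_0$ and fixes the other basis vectors. The image of $E_\Omega$ has a basis consisting of $\mathbf e_{x'}+s^{-1}\mathbf e_x$ for those $x\in\Omega$ with $x_v=c$ and $x'\notin\Omega$, and of $\mathbf e_x$ for the other $x\in\Omega$. Letting $s\to\infty$ replaces each $x$ of the first kind by $x'$. By minimality there is no such $x$. Hence $\Omega$ is closed under setting coordinates to zero, and so it is $n$-sparse.

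By assumption, some $n$-dimensional space $\mathcal L\subseteq\mathcal T(G)$ pairs nondegenerately with $E_\Omega$. This is an open condition, so $\mathcal L$ pairs nondegenerately with $g\mathcal S$ for some group element $g$. Then $g^\top\mathcal L\subseteq\mathcal T(G)$ pairs nondegenerately with $\mathcal S$, and it realizes all targets. ∎

### A.2 Proof of Theorem 5

Let $s=\lfloor r/3\rfloor\ge1$ and $|\Omega|\le s^2$. We use only the edges of a rooted spanning tree, and write $T_v$ for the subtree rooted at $v$.

An assignment $\pi$ of values to the coordinates in $T_v$ is *heavy* if more than $s$ elements of $\Omega$ restrict to it. There are fewer than $s$ heavy assignments on each $T_v$, and their restrictions to smaller subtrees are heavy. Call $(v,\pi)$ *critical* if $\pi$ is not heavy but its restrictions to the subtrees of all children of $v$ are heavy.

Choose distinct primes $\lambda_{u,c}$, and put $\Lambda_v(y)=\prod_{u\notin T_v}\lambda_{u,y_u}$. Consider the linear space of tensors
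$$\mathcal W_y=\sum_{(v,\pi)\text{ critical}}\mathbf 1[y|_{T_v}=\pi]\ \sum_{a=0}^{s-1}\theta_{v,\pi,a}\,\Lambda_v(y)^a.$$
To represent them, label the edge above $u$ by a heavy assignment on $T_u$, by $(a,\mathrm{on})$, or by $(a,\mathrm{off})$. This uses at most $3s$ labels. The nonzero entries of the core at $u$ are:

- $1$, if the parent label is a heavy assignment made up of $y_u$ and the assignments on the child edges;
- $\theta_{u,\pi,a}$, if the parent label is $(a,\mathrm{on})$, and $y_u$ and the assignments on the child edges make up a critical $\pi$;
- $\lambda_{u,y_u}^a$, if all incident labels have exponent $a$, and either all are off, or the parent and exactly one child are on.

At the root we sum over a dummy parent label $(a,\mathrm{on})$. Contraction gives the displayed formula.

No assignment at the root is heavy, so each $x\in\Omega$ has a critical pair $(v,x|_{T_v})$. At most $s$ elements of $\Omega$ share this assignment, and $\Lambda_v$ takes distinct values on them. Polynomial interpolation gives a tensor in our space that equals $1$ at $x$ and $0$ on the rest of $\Omega$. Lemma 8 finishes the proof. ∎

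### A.3 Proof of Theorem 4

#### A.3.1 Setup

**Lemma 9.** *If $\beta(G)\ge2n^{1+\varepsilon}$, then after doubling all bond dimensions, every minor with $m(V)\le n$ satisfies*
$$\sum_{B\in\mathcal P}f_m(B)^{1+\varepsilon}\ \ge\ m(V)^{1+\varepsilon}.\tag{2}$$

*Proof.* Suppose that (2) fails, and put $D=m(V)$. The partition has at least two parts, so each part has a boundary edge. In terms of the original bonds, $\sum_B(2f_m(B))^{1+\varepsilon}<D^{1+\varepsilon}$. Hence
$$\max_Bf_m(B)<D/2,\qquad \sum_Bf_m(B)<D^{1+\varepsilon}/2.$$
Since $D_G\ge\beta(G)\ge D^{1+\varepsilon}$, we can enlarge the box one unit at a time to a box $m'$ with $\alpha:=m'(V)/D\in[D^\varepsilon,2D^\varepsilon)$. The ratios $\alpha_B=m'(B)/m(B)\ge1$ have product $\alpha$, so $\sum_B(\alpha_B-1)\le\alpha-1$. Therefore
$$\sum_Bf_{m'}(B)=\sum_Bf_m(B)+\sum_Bf_m(B)(\alpha_B-1)<\frac{D\alpha}2+\frac{D(\alpha-1)}2<m'(V).$$
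This is a deficient minor with fewer than $2n^{1+\varepsilon}$ entries, a contradiction. ∎

From now on $r_e$ denotes the doubled dimensions, so (2) holds. Set
$$k=\lceil\log np\rceil+2,\qquad b=k^{\lceil20/\varepsilon\rceil},\qquad q=k^{16}b,\qquad Q=b^{1+\varepsilon}\ge k^4q.$$
Then $k\ge4$, $k\ge\log n+3$ and $k\ge\lceil\log p\rceil+3$.

Number the vertices $0,\dots,p-1$ in depth-first order along a spanning tree, and add *virtual edges* $\{v,v+1\}$. The index of a virtual edge can be copied along the corresponding tree path (see, e.g., [7]), and each tree edge lies on at most two of these paths. The symbols $\partial B$ and $\operatorname{cut}(B)$ continue to refer to the original edges.

A *dyadic interval* is a nonempty set of the form $[a2^l,(a+1)2^l-1]\cap V$. Each vertex $z$ lies in fewer than $k$ of them. Let $\operatorname{Anc}(z)$ be the set of their left endpoints. These are the numbers obtained by setting final binary digits of $z$ to zero, so the relation $u\in\operatorname{Anc}(z)$ is transitive.

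Fix a nonempty $n$-sparse set $\Omega$.

#### A.3.2 Cutting Indices into Fragments

For $y\in\mathcal I$, let $A(y)$ consist of $0$, $p-1$, and every vertex $v$ with a leg for which there is $u\le v$ such that $y_u\ne0$ and $[u,v]$ contains at most $k$ legs. A *fragment* of $y$ is a set $\{(w,y_w):u\le w\le v\}$ with $u\le v$ in $A(y)$. Let $\mathcal K(y)$ be the set of fragments of $y$. For $y\in\Omega$ we have $|A(y)|\le2+k\log n\le k^2$, and so $|\mathcal K(y)|\le k^4$.

**Lemma 10.** *We can assign to each $x\in\Omega$ a box $m$ with $m(V)\le n$, the integer $t=t(x)=1+\lfloor\log_bm(V)\rfloor\le k$, and vertices $0=v_0\le v_1\le\dots\le v_t=p-1$ in $A(x)$, with the following properties. Write $\kappa_i(x)$ for the fragment of $x$ on $[v_{i-1},v_i]$.*

*(i) Every interval $I$ contains $v_i$ for at least $\log_bm(I)-1$ values of $i\in[t]$.*

*(ii) For all $y\in\Omega$, $t\in[k]$ and $J\subseteq[t]$, at most $(2k^6b)^{|J|}$ elements $x\in\Omega$ have $t(x)=t$ and $\kappa_i(x)\in\mathcal K(y)$ for every $i\in[t]\setminus J$.*

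*Proof.* Write each element of $\Omega$ as a word whose letters are the pairs $(v,x_v)$ with $x_v\ne0$, in increasing order of $v$. Fix $x$. If $x_v\neq0$, consider the words of $\Omega$ that begin with the letters of $x$ before $v$, and let $1/\rho_v$ be the fraction of them whose next letter is $(v,x_v)$. If $x_v=0$, put $\rho_v=1$. By telescoping, $\prod_v\rho_v\le n$.

Starting from $\sigma_{-1}=1$, define
$$m_v=\min\{d_v,\lfloor\sigma_{v-1}\rho_v\rfloor\},\qquad \sigma_v=\sigma_{v-1}\rho_v/m_v\ \ge1.$$
Then $m$ is a box with $m(V)\le n$. Call $v$ *busy* if $\sigma_v\ge2$. A busy vertex has $m_v=d_v$, because $a/\lfloor a\rfloor<2$ for $a\ge1$.

We claim that $m_v\ge2$ implies $v\in A(x)$. This is clear if $x_v\ne0$. Otherwise $\sigma_{v-1}\ge2$, so there is a last $u<v$ with $x_u\ne0$. The sequence $\sigma$ does not increase on $[u,v]$, so $u,\dots,v-1$ are busy. Every vertex $w\in[u,v]$ with a leg thus has $m_w\ge2$, and there are at most $\log n$ such vertices. This proves the claim.

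For $1\le i<t$, let $v_i$ be the first $v$ with $m([0,v])\ge b^i$. Then $m_{v_i}\ge2$, so $v_i\in A(x)$. An interval $[u,v]$ contains $v_i$ whenever $m([0,u-1])<b^i\le m([0,v])$, which proves (i).

Now fix $y,t,J$, and let $x$ be counted in (ii). For each maximal block $\{i,\dots,j\}$ of consecutive integers in $J$, define the *gap*
$$F=\{v:\ v_{i-1}<v<v_j\},$$
where, in this definition only, $v_0$ is read as $-1$ and $v_t$ as $p$. Outside the gaps, $x$ agrees with $y$. The two vertices bounding a gap lie in $A(y)$ unless they are $-1$ or $p$. The definition of the $v_i$ gives $m(F)\le b^{j-i+1}$.

Split each gap as $F'\cup F''$, where $F''$ is its longest final segment of busy vertices. If $F'$ is nonempty, its last vertex is not busy. The recursion for $\sigma$ therefore gives
$$\prod_{v\in F'}\rho_v\le2m(F'),\qquad \prod_{v\in F''}d_v=m(F'').\tag{3}$$
The *type* of $x$ records, for each gap, its two bounding vertices, the number of legs in $F''$, and the number of nonzero coordinates of $x$ in $F'$. The last two numbers are at most $\log n$, so there are at most $k^{6|J|}$ types. The type determines which legs lie in each $F'$ and $F''$.

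Given a type, generate a random index from left to right. Outside the gaps, copy $y$. In each $F'$, draw the recorded number of letters one at a time, each as the next letter of a uniformly random word of $\Omega$ that begins with all letters written so far. Abort if this is impossible or if the letter falls outside $F'$, and set the other coordinates of $F'$ to zero. In each $F''$, draw the coordinates uniformly.

By (3), every $x$ of the given type is generated with probability at least $\prod_F(2m(F))^{-1}\ge(2b)^{-|J|}$. So each type contains at most $(2b)^{|J|}$ elements, which proves (ii). ∎

#### A.3.3 The Network

Draw independent uniform elements $\xi_i(v,c)$ and $\gamma(v)$ of $\mathbb Z_q$, for $i\in[k]$, $v\in V$ and $0\le c<d_v$. The $i$-th hash of a fragment $\kappa$ is
$$h_i(\kappa)=\sum_{(v,c)\in\kappa}\xi_i(v,c).$$
For distinct fragments $\kappa$ and $\kappa'$, the values $h_i(\kappa)$ and $h_i(\kappa')$ are independent and uniform, since both sets are nonempty and one contains a pair that the other lacks.

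A *packet* is an element of $\mathbb Z_q$. Give each original edge the capacity $\lceil\log_br_e\rceil$ and each virtual edge the capacity $4$. A *transcript* for $y\in\mathcal I$ consists of the following data.

- **(T1)** An integer $t\in[k]$ and vertices $0=v_0\le\dots\le v_t=p-1$ in $A(y)$. For $i\in[t]$, vertex $v_i$ emits the $i$-th hash of the fragment of $y$ on $[v_{i-1},v_i]$.
- **(T2)** A vertex $z$, a set $U\subseteq\operatorname{Anc}(z)$, and a multiset $R$ of packets. Each $u\in U$ absorbs one packet equal to $\gamma(u)$. In addition, $z$ absorbs $R$.
- **(T3)** On each edge, a list of packets with directions, of length at most the capacity. At every vertex, the multiset of packets emitted or received must equal the multiset of packets absorbed or sent.

The *cell* of the transcript is $(z,t,R)$. Summing (T3) over all vertices shows that
$$\text{every emitted packet lies in }R\text{ or in }\gamma(\operatorname{Anc}(z)).\tag{4}$$
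Given a real number $\theta_c$ for each cell $c$, define
$$\mathcal W(\theta)_y=\sum_{\text{transcripts for }y}\theta_{\text{cell of the transcript}}.$$

**Lemma 11.** *The tensors $\mathcal W(\theta)$ form a linear space, and each is a TN on the original graph with bond dimensions at most $Q^{11}r_e^{1+\varepsilon}$.*

*Proof.* Linearity is clear. Label each edge by its list of packets. On the virtual edge $\{v,v+1\}$, also record:

1. the integer $t$;
2. the number of legs in $[u,v]$, truncated at $k$, where $u\le v$ is the last position with $y_u\ne0$ (record $k$ if there is none);
3. the index $i$ with $v_{i-1}\le v<v_i$, and the partial hash $\sum_{w=v_{i-1}}^v\xi_i(w,y_w)$;
4. a flag if $z\le v$, and otherwise the largest element of $\{0\}\cup(U\cap[0,v])$, which is required to lie in $\operatorname{Anc}(v+1)$.

This record takes at most $k^4q\le Q$ values. A vertex $v$ sees $y_v$ and its incident labels, and chooses its own roles in (T1) and (T2). Item 2 tells it whether $v\in A(y)$. Items 1 and 3 let it compute its emissions and check that the fragments are consecutive. Item 4 lets the vertices check that there is exactly one $z$ and, by transitivity, that $U\subseteq\operatorname{Anc}(z)$. The updates of the record and condition (T3) are also local. Thus the systems of labels and choices that pass all local checks correspond bijectively to transcripts.

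Define each core entry as a sum over the valid local choices. A choice has weight $\theta_{(v,t,R)}$ if it declares $v=z$, and weight $1$ otherwise. Contraction gives $\mathcal W(\theta)$.

An edge of capacity $c$ has at most $(2q+1)^c\le Q^c$ possible lists. So an original edge needs at most $Qr_e^{1+\varepsilon}$ labels, and a virtual edge at most $Q^5$. Routing the virtual edges along the spanning tree costs a factor of at most $Q^{10}$. ∎

#### A.3.4 Routing Packets to a Cell

**Lemma 12.** *Fix $x\in\Omega$, put $t=t(x)$, and condition on the values $a_i=h_i(\kappa_i(x))$, $i\in[t]$. With probability at least $3/4$ over $\gamma$, there is a transcript for $x$ that emits $a_1,\dots,a_t$ at the vertices of Lemma 10. It can be chosen as a function of $a_1,\dots,a_t$ and $\gamma$.*

*Proof.* Let $m$ be the box of $x$. For $Y\subseteq V$, define
$$\varphi(Y)=\min\Big\{\sum_{B\in\mathcal C}f_m(B)^{1+\varepsilon}:\ \mathcal C\text{ is a family of subsets of }V\text{ covering }Y\Big\}.$$
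This function is monotone and subadditive. It satisfies $\varphi(\{v\})\ge1$ and $\varphi(B)\le f_m(B)^{1+\varepsilon}$.

Checking edge by edge gives $\operatorname{cut}(B\setminus B')\operatorname{cut}(B'\setminus B)\le\operatorname{cut}(B)\operatorname{cut}(B')$. So if two sets in a cover overlap, the overlap can be removed from one of them without increasing the cost. Some optimal cover of $V$ is therefore a partition. Put $\tau_i=Q^{t-1-i}$. By (2),
$$\varphi(V)\ge m(V)^{1+\varepsilon}\ge\tau_0.$$

*Step 1: a tree of destinations.* We build a rooted tree of dyadic intervals, with root $V$, such that each node $I$ at depth $i$ has $\varphi(I)\ge\tau_i$. If some $z\in I$ has $\varphi(\{z\})\ge\tau_{i+1}$, then $I$ is a leaf and we fix such a $z$. This happens whenever $i\ge t-2$, so all leaves have depth less than $t$.

Otherwise, call a dyadic subinterval of $I$ *large* if its $\varphi$-value is at least $\tau_{i+1}$. Let $S_1,\dots,S_\ell$ be the inclusion-minimal large subintervals, from left to right. No singleton is large, so $I$ is the union of its maximal dyadic subintervals that are not large. Each of these is one of the two children of a large interval in the dyadic hierarchy. There are at most $k\ell$ large intervals, since each contains some $S_a$. Subadditivity gives $\tau_i\le2k\ell\,\tau_{i+1}$, so $\ell\ge Q/(2k)>4q$. We take $S_2,\dots,S_{4q+1}$ as the children of $I$ in our tree.

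Because $S_1$ is omitted, all nodes of the tree have distinct left endpoints. Consider a leaf at depth $j$, with vertex $z$. Let $0=u_0<u_1<\dots<u_j$ be the left endpoints along its branch. They all lie in $\operatorname{Anc}(z)$. Put $Y_i=[u_{i-1},u_i]$ for $i\in[j]$, and $Y_{j+1}=\{z\}$. For $i\le j$, the set $Y_i$ contains the omitted interval $S_1$ of that step. Hence
$$\varphi(Y_i)\ge\tau_i\qquad\text{for all }i\in[j+1].\tag{5}$$

*Step 2: every leaf can be served.* Put a unit of supply at each of $v_1,\dots,v_t$. Put a unit of demand at each of $u_1,\dots,u_j$, and $t-j$ further units at $z$. Write $\operatorname{sup}(B)$ and $\operatorname{dem}(B)$ for the totals in $B$.

Let $\emptyset\ne B\ne V$, and let $\nu\ge1$ be the number of virtual edges with exactly one end in $B$. Each $i\le j$ with $u_i\in B$ and $Y_i\not\subseteq B$ accounts for a different one of these edges. If no $Y_i$ is contained in $B$, it follows that $\operatorname{dem}(B)\le\nu$.

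Otherwise, let $i$ be least with $Y_i\subseteq B$. Then $\operatorname{dem}(B)\le\nu+t-i+1$. By (5), $Q^{t-1-i}\le f_m(B)^{1+\varepsilon}$. Since $B$ is a union of at most $\nu$ disjoint intervals, Lemma 10(i) gives
$$t-1-i\ \le\ \log_bm(B)+\log_b\operatorname{cut}(B)\ \le\ \operatorname{sup}(B)+\nu+\sum_{e\in\partial B}\lceil\log_br_e\rceil.$$
In both cases,
$$\operatorname{dem}(B)-\operatorname{sup}(B)\ \le\ 4\nu+\sum_{e\in\partial B}\lceil\log_br_e\rceil,$$
and the right side is the capacity of the cut. The integral max-flow min-cut theorem gives $t$ paths, possibly of length zero, that match supplies to demands within the capacities. Fix such paths for each leaf. They do not depend on $\xi$ or $\gamma$.

*Step 3: some leaf accepts its packets.* Send $a_1,\dots,a_t$ along the paths of a leaf $\lambda$ of depth $j(\lambda)$. Let $E_\lambda$ be the event that, for each $i\in[j(\lambda)]$, the packet matched to the unit demand at $u_i$ equals $\gamma(u_i)$. This event has probability $q^{-j(\lambda)}$, and when it occurs we have a transcript. Put
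$$X=\sum_\lambda(4q)^{-j(\lambda)}\,q^{j(\lambda)}\,\mathbf 1[E_\lambda].$$
A uniform downward walk from the root ends at $\lambda$ with probability $(4q)^{-j(\lambda)}$, so $\mathbb EX=1$. If two branches share exactly $c$ non-root nodes, then $\Pr(E_\lambda\cap E_{\lambda'})\le q^{c-j(\lambda)-j(\lambda')}$. Two independent walks share at least $c$ such nodes with probability at most $(4q)^{-c}$. Therefore
$$\mathbb EX^2\le\sum_{c\ge0}q^c(4q)^{-c}=\tfrac43.$$
By Cauchy–Schwarz, $\Pr(X>0)\ge3/4$. We use the leftmost leaf whose event occurs. ∎

#### A.3.5 Private Cells

A cell is *private* to $x\in\Omega$ if it is the cell of some transcript for $x$, and of no transcript for any other element of $\Omega$.

**Lemma 13.** *For some choice of $\xi$ and $\gamma$, at least half of the elements of $\Omega$ have a private cell.*

*Proof.* Fix $x\in\Omega$, and condition on $\gamma$ and on $a_1,\dots,a_t$. Suppose that Lemma 12 provides a transcript, with cell $(z,t,R)$. The set
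$$\Gamma=\{a_1,\dots,a_t\}\cup\gamma(\operatorname{Anc}(z))$$
is determined by the conditioning, contains every packet of $R$, and has at most $2k$ elements.

Let $y\in\Omega\setminus\{x\}$, and put $J(x,y)=\{i\in[t]:\kappa_i(x)\notin\mathcal K(y)\}$. This set is nonempty, because the fragments $\kappa_i(x)$ cover all coordinates. Suppose that $y$ has a transcript with the same cell. By (4), for each $i\in[t]$ some $\kappa\in\mathcal K(y)$ has $h_i(\kappa)\in\Gamma$. For $i\in J(x,y)$, pairwise independence bounds the conditional probability of this by $k^4\cdot2k/q$. The functions $h_i$ remain independent of one another under the conditioning. Hence $y$ reaches the cell chosen for $x$ with probability at most $(2k^5/q)^{|J(x,y)|}$.

Sum over all pairs, grouping them by $y$, $t$ and $J$. By Lemma 10(ii), the expected number of $x$ whose chosen cell is not private is at most
$$|\Omega|\sum_{t=1}^k\ \sum_{\emptyset\ne J\subseteq[t]}\Big(\frac{4k^{11}b}{q}\Big)^{|J|}\ \le\ |\Omega|\,k\big((1+4k^{-5})^k-1\big)\ \le\ \frac{8|\Omega|}{k^3}\ \le\ \frac{|\Omega|}8.$$
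The expected number of elements with a private cell is thus at least $(\frac34-\frac18)|\Omega|$. ∎

#### A.3.6 End of the Proof

If $c$ is private to $x$ and $\theta$ is the indicator of $c$, then $\mathcal W(\theta)$ is positive at $x$ and zero on the rest of $\Omega$. Remove the elements that have private cells, and repeat the construction on the remaining set, which is again $n$-sparse. After at most $k$ rounds nothing remains.

For each $x$ we now have a tensor that is positive at $x$ and vanishes at every other element removed in the same or a later round. The restrictions of these tensors to $\Omega$ form a triangular matrix with positive diagonal. So the sum of the linear spaces from all rounds restricts onto $\mathbb R^\Omega$.

By Lemma 11, this sum is represented with bond dimensions at most $kQ^{11}r_e^{1+\varepsilon}$. Undoing the initial doubling costs a factor of at most $4$. Since $Q\le k^{42/\varepsilon}$ and $4\le k\le(\log2np)^2$, we have $4kQ^{11}\le(\log2np)^{1000/\varepsilon}$. Thus $G^+$ fits every $n$-sparse set linearly. As $n\le\beta(G)\le D_G$, Lemma 8 gives $\mu(G^+)\ge n$. ∎

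### A.4 Proof of Corollary 6

We first bound $\beta$ from below, for large $r$. In each case $D_G$ exceeds the claimed bound, so it suffices to consider a deficient minor, with $D$ entries and $N$ parameters.

**Tensor ring.** Some part has $m(B)\ge D^{1/p}$, and every part has $\operatorname{cut}(B)\ge r^2$. Hence $D^{1/p}r^2<D$, and $\beta\ge r^{2p/(p-1)}$.

**PEPS.** We may assume $L\ge4$. By [6], every set $S$ of at most $L^2/2$ vertices of the grid has $|\partial S|\ge\min\{2\sqrt{|S|},L\}$.

Suppose that some part has at least $p/2$ vertices, and let $S$ be its complement. By (1),
$$r^{|\partial S|}<m(S)\le\min\{d^{|S|},D\}.$$
If $|\partial S|\ge L$, then $D>r^L\ge2^{L-4}r^4\ge pr^4/16$. Otherwise $|\partial S|\ge2\sqrt{|S|}$. Then $\sqrt{|S|}>2\log_dr$, and so $D>r^{4\log_dr}$.

Suppose instead that all parts have fewer than $p/2$ vertices. Then each satisfies $|B|\le|\partial B|^2/2$. A part with $|\partial B|\le3$ has at most two vertices, and therefore contains no vertex of degree $4$. Every other part satisfies
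$$\operatorname{cut}(B)\ge2^{|\partial B|-4}r^4\ge|\partial B|^2r^4/16\ge|B|r^4/8.$$
Hence $D>N\ge(L-2)^2r^4/8\ge pr^4/32$. In all cases, $\beta\ge\min\{pr^4/32,\ r^{4\log_dr}\}$.

**Expanders.** Once $r^\eta\ge d$, inequality (1) rules out parts with at least $p/2$ vertices. Every other part satisfies
$$\operatorname{cut}(B)\ge2^{|\partial B|-\Delta}r^\Delta\ge|\partial B|\,r^\Delta/\Delta\ge\eta|B|\,r^\Delta/\Delta.$$
Hence $\beta\ge\eta pr^\Delta/\Delta$.

**From $\beta$ to $\mu$.** Write $\beta_0(r)$ for the relevant lower bound. Fix $0<\varepsilon<1/2$, and put
$$r_0=\lfloor r^{1-\varepsilon}\rfloor,\qquad n=\big\lfloor(\beta_0(r_0)/2)^{1/(1+\varepsilon)}\big\rfloor.$$
Since $\log np=r^{o(1)}$, we have $r\ge r_0^{1+\varepsilon}(\log2np)^{C/\varepsilon}$ for large $r$. Theorem 4, applied to the structure with bond dimension $r_0$, gives $\mu\ge n\ge\beta_0(r)^{1-O(\varepsilon)}$. As $\varepsilon$ is arbitrary, the corollary follows. ∎

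The lower bounds in the first two rows of Table 1 follow directly from Theorem 5.

### A.5 Proof of Theorem 7

The restrictions of tensors in $\mathcal T(G)$ to the box of a minor are represented by a TN with $|\mathcal P|$ cores and $N$ parameters. Theorem 1 therefore gives
$$D>2N\log(12|\mathcal P|)\quad\Longrightarrow\quad\bar\mu(G)<D.\tag{6}$$
If $G'$ has no deficient minor, then $\beta(G')=D_G\ge\bar\mu(G)$. Otherwise, take a deficient minor of $G'$ with $\beta(G')$ entries. Each part has a boundary edge, so passing from $G'$ to $G$ divides its number of parameters by at least $2\log(12p)$. Now (6) proves the first claim. It remains to check the table.

**Trees.** The flattening across the given edge has rank at most $r$. By Theorem 1, at most $76r^2\log24<(19r)^2$ entries of a $19r\times19r$ submatrix can be pseudo-shattered. So $\bar\mu<361r^2$.

**Tensor ring of high order.** Let $s$ be least with $d^s\ge r^2\log^2r$. Keep $s$ consecutive cores, fix the other legs, and merge the other cores. Then $N\le(sd+1)r^2$, so $2N\log(12(s+1))=O(r^2\log r\log\log r)$. By (6), $\bar\mu<d^s\le dr^2\log^2r$ for large $r$.

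**Tensor ring of fixed order.** Take singleton parts and a box with all sides equal to $M=\lceil C_pr^{2/(p-1)}\rceil$, which is at most $d$ for large $r$. Then $N=pMr^2$ and $D=M^p$. For a large enough constant $C_p$, (6) gives $\bar\mu<M^p=O(r^{2p/(p-1)})$.

**PEPS.** Theorem 1 gives $\bar\mu\le2pdr^4\log(12p)$. Put $a=\lceil2\log_dr\rceil+1$. If $L\le a$, then $\bar\mu\le D_G\le d^{a^2}$. Otherwise, keep an $a\times a$ patch in a corner, fix the other legs, and merge the other cores. The patch has $2a$ boundary edges, so
$$N\le r^{2a}+a^2dr^4,\qquad D=d^{a^2}\ge(dr^2)^a\ge r^{2a+2}.$$
For large $r$, (6) applies. In both cases $\bar\mu\le d^{a^2}=r^{(4+o(1))\log_dr}$.

**Expanders.** Theorem 1 gives $\bar\mu\le2pdr^\Delta\log(12p)=(pr^\Delta)^{1+o(1)}$. ∎
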